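# The Algebraic Degree of Classical Moment Problems with Complexity Constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Byrnes and Lindquist use convex optimization to find a density $\Psi/Q$ with prescribed moments, where $\Psi$ is a given prior. We ask for which priors the optimization can be replaced by a formula. For the power and trigonometric moment problems, we show that $Q$ is an algebraic function of the moments exactly when the Cauchy transform of the prior is algebraic, and we compute its degree for every such prior. When at least three real moments are prescribed, $Q$ is rational in the moments for exactly three classes of priors: those with the least admissible number of atoms, the Poisson kernels, and the Möbius images of a three-parameter deformation of the semicircle law. The rational covariance extension problem of order $n$, with a positive numerator of degree $m\le n$, has algebraic degree $2^m$ for real data and $\binom{2m}{m}$ for complex data. For a generic numerator of degree $n$, its Galois group is the full symmetric group.

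**Key words.** Moment problems, covariance extension, maximum entropy, algebraic degree, free Meixner laws, Galois groups.

## 1 Introduction

The maximum entropy extension of a covariance sequence is found by solving linear equations, so it is a rational function of the data. Georgiou [12] and Byrnes, Lindquist, Gusev and Matveev [7] showed that it belongs to a family of extensions $P/Q$, one for each positive numerator $P$. In [6], Byrnes and Lindquist replaced $P$ by a general prior $\Psi$ and allowed general basis functions. They observed that the moment equations for $\Psi/Q$ define a closed one-form, whose primitive is the strictly convex functional
$$\mathbb J_\Psi(Q)=\langle c,Q\rangle-\int\Psi\log Q\,dt .$$

Once the prior is free, one can ask whether the maximum entropy formula is an isolated accident. *For which priors is the minimizer of $\mathbb J_\Psi$ a rational function of the moments? For which is it algebraic, and of what degree?*

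Several favorable priors are known. Arov and Krein [2] solved the entropy problem weighted by a Poisson kernel. For the semicircle law, the sum rule of Killip and Simon [15] expresses the relevant Kullback-Leibler distance in terms of Jacobi parameters. Gamboa, Nagel and Rouault [11] found such rules for the Marchenko-Pastur and Kesten-McKay laws, and Dette, Tomecki and Venker [10] computed constrained minimizers for the arcsine law. Rationality for these particular laws should therefore be regarded as known. When $Q$ has degree one, the measures $\Psi/Q$ form a Cauchy-Stieltjes kernel family in the sense of Bryc [4], whose mean function is the function $w$ used below. For covariance extension, the Riccati-type equation of [5, 9] shows that the solution is algebraic. We know of no earlier converse to these results, and of no formula for the degree except when the prior has finite support. In that case it is an instance of Varchenko's count of critical points [16].

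Our question is analogous to that of the maximum likelihood degree in algebraic statistics. Catanese, Hoşten, Khetan and Sturmfels [8] expressed that degree as a Chern number, and Huh [14] classified the discrete models of degree one. Those results concern finite sums of logarithms, whereas $\mathbb J_\Psi$ contains an integral. We pass from the integral to a finite problem by writing the one-form of [6] in terms of the zeros of $Q$. The variables then separate, and the moment equations become equations on a symmetric product of a curve attached to the prior.

Section 2 describes the motivating example, and Section 3 states the results. The degree formula is proved in Section 4, and the rational cases are classified in Section 5. In Section 6 we show that the generic rational covariance extension problem cannot be solved by radicals once $n\ge3$ for real data, or $n\ge2$ for complex data.

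## 2 The rational covariance extension problem as a system of algebraic equations

Let $n\ge1$, and let $P$ be a trigonometric polynomial of degree at most $n$ that is positive on the unit circle. Let $c_0,\dots,c_n$, with $c_{-k}=\bar c_k$, have a positive definite Toeplitz matrix. By [7, 12], there is a unique positive trigonometric polynomial $Q$ of degree at most $n$ such that
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ik\theta}\,\frac PQ\,d\theta=c_k,\qquad |k|\le n. \tag{2.1}$$
We speak of *real data* if $c$, $P$ and $Q$ are restricted to have real coefficients, and otherwise of *complex data*.

Write $Q=a\tilde a$, where $a=a_0+\dots+a_nz^n$ has no zeros in the closed unit disc and $\tilde a(z)=\overline{a(1/\bar z)}$. Let $g=c_0+2c_1z+\cdots$ be the analytic function in the disc with real part $P/Q$ on the circle. Then $b:=ga=2P/\tilde a-\tilde ga$ has no Fourier coefficients of index below $0$ or above $n$. Hence
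$$\tfrac12(a\tilde b+b\tilde a)=P, \tag{2.2}$$
where $b$ is the truncation of $(c_0+2c_1z+\dots+2c_nz^n)a$ to degree $n$. The polynomial $\tilde b$ in $1/z$ is formed in the same way from $\tilde a$ and the $c_{-k}$.

One line in the space of data will be useful. Take $c_0=1$, $c_{\pm n}=\gamma$, and all other $c_k=0$. With $\alpha=a+\gamma a_0z^n$ and $\tilde\alpha=\tilde a+\gamma\tilde a_0z^{-n}$, equation (2.2) becomes
$$\alpha\tilde\alpha-\gamma^2\rho=P,\qquad \rho:=\alpha_0\tilde\alpha_0 . \tag{2.3}$$
For $n=1$ and $P=1+2p\cos\theta$, this gives $(1-\gamma^2)\rho^2-\rho+p^2=0$. Thus a square root appears as soon as we leave the maximum entropy case $p=0$.

## 3 The algebraic degree of a moment problem with complexity constraint

Let $N\ge1$. Let $\mathcal I$ be either a compact real interval or the circle $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, and in the second case let $N=2n$. Denote by $V$ the space of complex polynomials in $t$ of degree at most $N$. We regard them as binary forms, so that a drop in degree is a zero at $\infty$. Let $\mathfrak P_+$ consist of the real elements of $V$ that are positive on $\mathcal I$.

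A *prior* is a probability measure $\psi$ on $\mathcal I$ whose support has at least $N+1$ points. In [6], $d\psi=\Psi\,dt$; normalizing the mass only rescales $Q$. The moment map $F:\mathfrak P_+\to V^*$ is defined by
$$\langle F(Q),R\rangle=\int_{\mathcal I}\frac RQ\,d\psi,\qquad R\in V .$$
Its derivative is the negative definite form $-\int RR'Q^{-2}d\psi$ on real polynomials. Hence $F$ is an analytic diffeomorphism of the convex set $\mathfrak P_+$ onto an open set of real moment sequences. Its inverse sends $c$ to the minimizer of $\mathbb J_\Psi$. We shall not need a description of the range.

Write $q_k$ for the coefficients of $Q$, and put $c_k=\langle F(Q),t^k\rangle$. These are analytic functions on $\mathfrak P_+$, and $c_0,\dots,c_N$ are algebraically independent. We define the *algebraic degree* of the problem as
$$\delta=[\mathbb C(c,q):\mathbb C(c)]\in\{1,2,\dots,\infty\}.$$
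Thus $Q$ is algebraic in the moments when $\delta<\infty$, and rational when $\delta=1$.

For finite $z\notin\mathcal I$, set
$$G(z)=\int\frac{d\psi(t)}{z-t},\qquad w(z)=z-\frac1{G(z)} .$$
Then $w=w(z)$ differs from $z$ and is the unique solution of
$$\int\frac{t-w}{t-z}\,d\psi(t)=0. \tag{3.1}$$
It follows that a Möbius change of the variable $t$ acts on $z$ and $w$ by that same Möbius map.

Suppose that $G$ is algebraic in the upper half-plane. The graph of $w$ over that half-plane then lies on an irreducible curve $\Gamma:\ f(z,w)=0$. We call
$$(d,r)=(\deg_wf,\ \deg_zf)$$
the *bidegree* of $\psi$. Here $d\ge1$ and $r\ge0$ are the degrees of the functions $z$ and $w$ on $\Gamma$. Over the lower half-plane, the graph lies on the conjugate curve $\bar\Gamma$. We call $\psi$ *split* if $\bar\Gamma\ne\Gamma$, and *nonsplit* otherwise. By analytic continuation, a prior whose support is not all of $\hat{\mathbb R}$ is nonsplit. These notions are Möbius invariant.

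**Example 3.1.** The Cayley transform identifies the trigonometric moment problem of order $n$ with the case $\mathcal I=\hat{\mathbb R}$, $N=2n$. Nevanlinna-Pick interpolation at $z_0=0,z_1,\dots,z_n$, as in [6, Example 3.2], is the same problem. Indeed, its function space is obtained by dividing the trigonometric polynomials by $\prod_k|1-\bar z_ke^{i\theta}|^2$, and this factor cancels in $R/Q$.

In the disc, (3.1) gives $w=1/s$, where $s$ is the Schur function of $\psi$, defined by
$$\int\frac{\zeta+z}{\zeta-z}\,d\psi(\zeta)=\frac{1+zs(z)}{1-zs(z)} .$$
Let $d\psi=P\,d\theta/2\pi$, with $P$ of exact degree $m$. The left side is then a polynomial $g_P$ of degree $m$ with $g_P(0)=1$. Hence $s=(g_P-1)/(z(g_P+1))$ is rational of degree $m$, and $(d,r)=(1,m)$. This prior is split. Otherwise $G$ would be the same rational function in both half-planes, and $\psi$ would be atomic.

**Example 3.2.** For real data in Section 2, put $t=2\cos\theta$. Then $\mathcal I=[-2,2]$ and $N=n$. Let $u=u(z)$ be defined by
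$$z=u+1/u,\qquad |u|<1 . \tag{3.2}$$
The Poisson formula gives $G=u\,g_P(u)/(1-u^2)$, so that
$$w=\frac{\big[(1+u^2)g_P(u)-(1-u^2)\big]/u}{g_P(u)} .$$
The numerator is a polynomial of degree $m+1$. It is prime to $g_P$, because $g_P(\pm1)=P(\pm1)>0$. Since $G$ is not rational in $z$, we have $\mathbb C(z,w)=\mathbb C(u)$. The prior is therefore nonsplit, with $(d,r)=(2,m+1)$.

**Example 3.3.** The function $u$ in (3.2) is the Cauchy transform of the semicircle law. For $\beta_0,\beta_1\in\mathbb R$ and $v>0$, consider
$$G(z)=\cfrac1{z-\beta_0-\cfrac{v}{z-\beta_1-u(z)}},\qquad\text{that is,}\qquad w=\beta_0+\frac{vu}{1-\beta_1u}. \tag{3.3}$$
This is the Cauchy transform of the spectral measure of the Jacobi matrix with diagonal $\beta_0,\beta_1,0,0,\dots$ and off-diagonal $\sqrt v,1,1,\dots$. The prior is nonsplit, with $(d,r)=(2,1)$. Up to affine maps, the case $\beta_1=0$ gives the free Meixner laws of infinite support [3]. These include the arcsine, Marchenko-Pastur and Kesten-McKay laws.

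Our first result says that $\delta$ depends only on $N$, the bidegree, and whether the prior is split. It requires no genericity, and neither the genus nor the singularities of $\Gamma$ enter. We write $[x^k]$ for the coefficient of $x^k$ in a power series.

**Theorem 3.4.** *The degree $\delta$ is finite if and only if $G$ is algebraic in the upper half-plane. In that case, let $(d,r)$ be the bidegree of $\psi$. If $\psi$ is nonsplit, then*
$$\delta=[y^N]\ \frac{(1+y)^{r-d+1}}{1-(d-1)y}. \tag{3.4}$$
*If $\psi$ is split, so that $N=2n$, then*
$$\delta=\sum_{i=0}^n\Big(d^{\,n-i}\,[x^i]\,(1+(d-1)x)^{n+d-r-1}(1+dx)^{r-d+1}\Big)^2. \tag{3.5}$$

For $N=2$, these numbers are $\binom d2+\binom r2$ and $d^2+r^2$. For general $N$, three special cases are
$$\delta=\begin{cases}\binom rN&\text{nonsplit, } d=1,\\[2pt] \sum_{k\le N}\binom{r-1}k&\text{nonsplit, } d=2,\\[2pt] \sum_{k\le n}\binom rk^2&\text{split, } d=1.\end{cases} \tag{3.6}$$

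**Theorem 3.5.** *Let $N\ge2$. Then $Q$ is a rational function of the moments if and only if one of the following holds.*

*(i) The support of $\psi$ has exactly $N+1$ points.*

*(ii) $\psi$ is a Cauchy law, that is, a Poisson kernel when transferred to the unit circle.*

*(iii) After a real Möbius change of variable, $\psi$ has the Cauchy transform (3.3).*

**Corollary 3.6.** *Let $N\ge2$, and let $\psi$ have a density $\Psi$ that is positive almost everywhere on $\mathcal I$.*

*(a) On the unit circle, $\delta=1$ if and only if $\Psi$ is a Poisson kernel.*

*(b) On $\mathcal I=[-2,2]$, $\delta=1$ if and only if $\Psi=\sqrt{4-t^2}/C(t)$ for a polynomial $C$ of degree at most three. If such a $\Psi$ is bounded away from zero, then $\psi$ is a Möbius image of the arcsine law.*

The arcsine law is the image of the uniform law under $t=2\cos\theta$. So among densities bounded away from zero, the maximum entropy formula is the only rational one, up to a change of variable.

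**Theorem 3.7.** *In problem (2.1), let $P$ be positive and of exact degree $m\le n$. Then $\delta=2^m$ for real data, and $\delta=\binom{2m}m$ for complex data.*

*If $m=n$ and $P$ lies outside a proper algebraic subset, the Galois group of the normal closure of $\mathbb C(c,q)$ over $\mathbb C(c)$ is the symmetric group $\mathfrak S_\delta$. For such $P$, the solution $Q$ cannot be expressed by radicals in the covariances if $n\ge3$ for real data, or if $n\ge2$ for complex data.*

**Example 3.8.** Consider the estimation of a probability density from power moments, as in [6, Example 3.6]. A Gaussian prior gives $\delta=\infty$, and so does the uniform prior on an interval.

The Student prior proportional to $(1+t^2)^{-m-1}$ becomes a multiple of $\cos^{2m}(\theta/2)$ on the circle. It therefore has $\delta=\binom{2m}m$ for all even $N\ge2m$.

The Fuss-Catalan law has moments $\frac1{2k+1}\binom{3k}k$. Here $\tau=zG$ satisfies $z=\tau^3/(\tau-1)$ and $w=\tau^2$. Hence $(d,r)=(3,2)$ and $\delta=2^N$.

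## 4 A geometric derivation of the degree formula

The map $F$ extends holomorphically to the connected open set $\mathcal U\subset V$ of forms that have no zero on $\mathcal I$ and, if $\mathcal I=\hat{\mathbb R}$, have $n$ zeros in each half-plane. A polynomial relation between $Q$ and $F(Q)$ holds on $\mathfrak P_+$ if and only if it holds on some nonempty open subset of $\mathcal U$. We may therefore work with complex $Q$.

For $Q=\kappa\prod_j(t-z_j)$, the integral term in the one-form of [6] is
$$\int\frac{dQ}Q\,d\psi=\frac{d\kappa}\kappa+\sum_{j=1}^NG(z_j)\,dz_j .$$
So the prior enters the moment equations only through the points $(z_j,w(z_j))$. The first lemma makes this explicit.

**Lemma 4.1.** *Let $Q\in\mathcal U$ have distinct finite zeros $z_1,\dots,z_N$, and put $w_j=w(z_j)$. Then $c=F(Q)$ is the unique functional satisfying*
$$\langle c,Q\rangle=1,\qquad\Big\langle c,\ Q\,\frac{t-w_j}{t-z_j}\Big\rangle=0,\quad j=1,\dots,N. \tag{4.1}$$

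*Proof.* The equations follow from (3.1). Since $w_j\ne z_j$, the functions $1$ and $(t-w_j)/(t-z_j)$ are linearly independent. Their products with $Q$ thus form a basis of $V$. ∎

Suppose first that $\delta<\infty$. Then $\mathbb C(c,q)$ has transcendence degree $N+1$, so the $c_k$ are algebraic over $\mathbb C(q)$. Hence
$$G(z_1)=\langle c,Q/(z_1-t)\rangle$$
is algebraic over $\mathbb C(\kappa,z_1,\dots,z_N)$. Let $z_1$ vary in the upper half-plane and fix general values of the other variables. This shows that $G$ is algebraic.

From now on, assume that $G$ is algebraic. In the nonsplit case, let $\Sigma$ be the smooth projective model of $\Gamma$, and let $X=\Sigma^{(N)}$ be its $N$th symmetric product. In the split case, let $\Sigma=\Sigma_+\sqcup\Sigma_-$ consist of the models of $\Gamma$ and $\bar\Gamma$, and let $X=\Sigma_+^{(n)}\times\Sigma_-^{(n)}$. In both cases $X$ is a smooth irreducible projective variety of dimension $N$. Its points are effective divisors $D=p_1+\dots+p_N$ on $\Sigma$.

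Choose a finite subset $S$ of the Riemann sphere, containing $\infty$, such that the following hold over its complement:

- the map $z$ is unramified;
- $w$ is finite and different from $z$;
- $w$ separates the points in each fiber of $z$.

Let $X^\circ\subset X$ be the dense open set on which the values $z(p_j)$ are distinct and lie outside $S$.

For $D\in X^\circ$, put $Q_D=\prod_j(t-z(p_j))$. Let $c_D$ solve (4.1) with $Q=Q_D$, $z_j=z(p_j)$ and $w_j=w(p_j)$. The morphism
$$\mathbb C^*\times X^\circ\to V\times V^*,\qquad(\kappa,D)\mapsto(\kappa Q_D,\ c_D/\kappa),$$
is injective. Indeed, its first component determines $\kappa$ and the $z_j$, and its second then determines the $w_j$. By Lemma 4.1, the image contains an open piece of the graph of $F$. The source is irreducible of dimension $N+1$, so the morphism is birational onto the Zariski closure of that graph.

Consequently $\delta$ is finite. It equals the number of $D\in X^\circ$ that satisfy the last $N$ equations in (4.1) for a general $c\in V^*$; the first equation then fixes $\kappa$.

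To count these divisors, we extend the equations to all of $X$. Let $\lambda_z$ denote a linear form vanishing at $z$. For every $D\in X$, the form $Q_D=\prod_j\lambda_{z(p_j)}$ is defined up to a scalar. Let $H$ be the pullback of $\mathcal O(1)$ under $D\mapsto[Q_D]\in\mathbb P(V)$. Put
$$L=w^*\mathcal O(1)\otimes z^*\mathcal O(-1).$$
This line bundle has degree $r-d$ on each component of $\Sigma$. Let $L^{[N]}$ be the tautological bundle on $X$, whose fiber at $D$ is $H^0(D,L|_D)$.

On the universal divisor $\{(p,D):p\le D\}$, the morphism
$$(p,D)\mapsto[Q_D\,\lambda_{w(p)}/\lambda_{z(p)}]\in\mathbb P(V)$$
pulls $\mathcal O(1)$ back to $L\boxtimes H$. Each $c\in V^*$ therefore defines a section $s_c$ of the rank $N$ bundle
$$E=L^{[N]}\otimes H .$$
On $X^\circ$, the condition $s_c(D)=0$ consists of the last $N$ equations in (4.1).

**Lemma 4.2.** *For general $c$, all zeros of $s_c$ lie in $X^\circ$ and are simple.*

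*Proof.* Let $D\notin X^\circ$, and let $z_1,\dots,z_k$ be the distinct values outside $S$ that $z$ takes on $D$. We claim that $s_c(D)=0$ imposes at least $k+1$ independent linear conditions on $c$.

Choose one point of $D$ over each $z_i$. This gives the conditions $\langle c,Q_Df_i\rangle=0$, where $f_i=(t-w_i)/(t-z_i)$ has a simple pole at $z_i$ and no other pole. Since $D\notin X^\circ$, at least one of the following cases occurs. Each gives a further condition $\langle c,Q_Df_0\rangle=0$.

1. $D$ contains a point $p$ over $S$. Take $f_0=\lambda_{w(p)}/\lambda_{z(p)}$. This function is nonzero and has no pole at any $z_i$.

2. $D$ contains two distinct points over some $z_i$. Their $w$-values differ, so a linear combination of their two conditions gives $f_0=1$.

3. $D\ge2p$ for a point $p$ over some $z_i$. Then $z$ is a local coordinate at $p$. Restricting $s_c(D)$ to the subscheme $2p$ gives
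$$f_0=\frac{\partial}{\partial z}\,\frac{t-w(z)}{t-z}\bigg|_p ,$$
which has a double pole at $z_i$ because $w(p)\neq z_i$.

In each case $f_0,f_1,\dots,f_k$ are linearly independent, which proves the claim.

The divisors with a given $k$ form a constructible set of dimension at most $k$. The pairs $(D,c)$ with $D\notin X^\circ$ and $s_c(D)=0$ therefore form a set of dimension at most $k+(N+1)-(k+1)=N$. Since $\dim V^*=N+1$, a general $c$ occurs in no such pair.

Over $X^\circ$, the evaluation map $V^*\to E_D$ is surjective. By Sard's theorem, a general $s_c$ is transverse to the zero section there. ∎

It follows that $\delta$ is the top Chern number of $E$. We write $\mathrm c_j$ for Chern classes. The next lemma is classical (see [1, Chapter VIII]), and we include a proof in the form that we need.

**Lemma 4.3.** *Let $M$ be a line bundle of degree $\ell$ on a smooth connected projective curve $\Sigma$. Let $x$ be the class of the divisor $X_p=p+\Sigma^{(k-1)}$ in $\Sigma^{(k)}$. Then*
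$$\mathrm c_j(M^{[k]})\cdot x^{k-j}=\binom{\ell-k+j}j=(-1)^j\binom{k-\ell-1}j,\qquad0\le j\le k.$$

*Proof.* First let $j=k$. If $M$ has a section with $\ell$ simple zeros, the induced section of $M^{[k]}$ vanishes exactly at the $k$-element subsets of these zeros, and it does so transversally. This gives $\binom\ell k$.

For arbitrary $M$, the exact sequence
$$0\to M^{[k]}\to M(p)^{[k]}\to\mathcal O_{X_p}\to0$$
shows that $\mathrm c(M(\nu p)^{[k]})=\mathrm c(M^{[k]})(1-x)^{-\nu}$. The top Chern number is thus a polynomial in $\nu$. It equals $\binom{\ell+\nu}k$ for large $\nu$, and hence also for $\nu=0$.

Finally, the restriction of $M^{[k]}$ to $X_p\cong\Sigma^{(k-1)}$ has $M(-p)^{[k-1]}$ as a subbundle with trivial quotient, and the class $x$ restricts to $x$. Restricting $k-j$ times reduces the general case to the one just proved. ∎

Now take $M=L$ on a component of $\Sigma$, so that $\ell=r-d$. The hyperplane $\{Q:Q(z_0)=0\}$ pulls back to the sum of the divisors $X_p$ with $z(p)=z_0$. Hence $\mathrm c_1(H)=d\cdot x$. We have
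$$\mathrm c(L^{[k]}\otimes H)=\sum_j\mathrm c_j(L^{[k]})(1+dx)^{k-j}.$$
By Lemma 4.3, in intersections with powers of $x$ we may replace $\mathrm c(L^{[k]})$ by $(1-x)^{k-\ell-1}$. This gives
$$\mathrm c_i(L^{[k]}\otimes H)\cdot x^{k-i}=[x^i]\,(1+(d-1)x)^{k-\ell-1}(1+dx)^{\ell+1}. \tag{4.2}$$

In the nonsplit case, $\delta$ is (4.2) with $i=k=N$. Write this coefficient as a residue and substitute $x=y/(1-(d-1)y)$. The result is (3.4).

In the split case, $H=H_+\otimes H_-$ and $E=(L_+^{[n]}\otimes H)\oplus(L_-^{[n]}\otimes H)$, where the signs refer to the two factors of $X$. Moreover,
$$\mathrm c_n(L_\pm^{[n]}\otimes H)=\sum_i\mathrm c_i(L_\pm^{[n]}\otimes H_\pm)\,d^{\,n-i}x_\mp^{\,n-i}.$$
Each factor of $X$ has dimension $n$, so in the product of these two sums only terms with equal indices survive. Applying (4.2) with $k=n$ gives (3.5). This proves Theorem 3.4.

## 5 Priors with a rational solution

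We now prove Theorem 3.5. By Theorem 3.4, we may assume that $G$ is algebraic. It remains to decide when (3.4) or (3.5) equals one.

**Split priors.** The term $i=0$ in (3.5) is $d^N$. So $\delta=1$ forces $d=1$, and by (3.6) it then holds exactly when $r=0$. This says that $w$ is a nonreal constant in the upper half-plane. Equivalently, $G=1/(z-w)$ is the transform of a Cauchy law, which is case (ii).

**Nonsplit priors with $d\ge3$.** Put $\sigma=d-1\ge2$. The series in (3.4) equals
$$(1+y)^r\exp\sum_{k\ge1}\frac{\sigma^k+(-1)^k\sigma}k\,y^k .$$
All coefficients in the exponent are nonnegative. Therefore
$$\delta\ge\frac{\sigma^N+(-1)^N\sigma}N\ge2\qquad\text{for }N\ge2 .$$

**Nonsplit priors with $d=1$.** Here $G$ is a single rational function, which is equivalent to $\psi$ having finite support. Choose the coordinate so that $\infty$ is not an atom. If there are $k$ atoms, then $1/G=z+O(1)$ has degree $k$, and so $r=k-1$. By (3.6), $\delta=\binom{k-1}N$. This equals one exactly in case (i).

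**Nonsplit priors with $d=2$.** Here $w$ is nonconstant, so $r\ge1$. By (3.6), $\delta=1$ exactly when $r=1$. The priors in (iii) have this bidegree by Example 3.3. We show that there are no others.

Since $r=1$ and $\Gamma=\bar\Gamma$, we have $z=\varphi(w)$ for a real rational function $\varphi$ of degree two. It has two critical values, and the only preimage of each is a critical point. But $\varphi$ has the holomorphic right inverse $w(z)$ in both open half-planes. The critical values, and hence the critical points, must therefore lie in $\hat{\mathbb R}$.

It follows that $\varphi(w)=A(B(w)^2)$ with real Möbius maps $A$ and $B$. So $w(z)$ has real boundary values on the open arc $A((0,\infty))$. By reflection, it is meromorphic off the complementary closed arc $J$. The algebraic function $G=1/(z-w)$ has finitely many poles, so $\psi$ is supported on $J$ together with a finite set.

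Change the coordinate so that $J=[-2,2]$ and $\infty$ lies outside the support. Then $\mathbb C(w)$ is the quadratic extension of $\mathbb C(z)$ ramified at $\pm2$, which is $\mathbb C(u)$. Hence $w$ is a Möbius function of $u$. Its coefficients can be taken real, since $w$ and $u$ are real for large real $z$.

At infinity, $u=1/z+O(z^{-3})$ and $w=\beta_0+v/z+O(z^{-2})$, where $\beta_0$ is the mean of $\psi$ and $v>0$ is its variance. Thus $w$ has the form (3.3). This proves Theorem 3.5.

*Proof of Corollary 3.6.* Part (a) holds because the priors in (i) and (iii) are not supported on the whole circle.

For (b), write (3.3) as
$$G=\frac{u(1-\beta_1u)}{h(u)},\qquad h(u)=1-(\beta_0+\beta_1)u+(1+\beta_0\beta_1-v)u^2-\beta_1u^3. \tag{5.1}$$
For $-2<t<2$ we have $|u|=1$, and a direct computation gives
$$-\frac1\pi\operatorname{Im}G(t+i0)=\frac{v\sqrt{4-t^2}}{2\pi\,h(u)h(1/u)}. \tag{5.2}$$
The denominator is a polynomial of degree at most three in $t=u+1/u$.

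If $\delta=1$, then $\psi$ is of type (iii). Its arc $J$ must be $[-2,2]$, so no change of coordinate is needed in the argument above. By (5.2), $\Psi$ has the stated form.

Conversely, let $\Psi=\sqrt{4-t^2}/C(t)$. By the Fejér-Riesz theorem, $C$ is a positive multiple of $h(u)h(1/u)$, where $h$ is a real polynomial of degree at most three with $h(0)=1$ and no zeros in the open disc. Since $\Psi$ is integrable, the only possible zeros of $h$ on the circle are simple zeros at $\pm1$.

This $h$ has the form (5.1) for unique real $\beta_0,\beta_1,v$. The function $u(1-\beta_1u)/h(u)$ is holomorphic in $z$ off $[-2,2]$, is $O(|z\mp2|^{-1/2})$ at the endpoints, and is asymptotic to $1/z$ at infinity. By Cauchy's formula, it is the transform of the density (5.2), and that density has mass one. Hence $v>0$, the density is $\Psi$, and $\psi$ is of type (iii).

Finally, suppose that $\Psi$ is bounded away from zero. Then $C=(4-t^2)C_1$, with $C_1$ of degree at most one and positive on $[-2,2]$. So $\psi$ is the image of the arcsine law under the Möbius map that fixes $\pm2$ and sends $\infty$ to the zero of $C_1$. ∎

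## 6 Galois theory

The degrees in Theorem 3.7 follow from (3.6) and Examples 3.1 and 3.2. For the Galois group, we follow the method of Harris [13]. The Galois group of a generically finite map of irreducible complex varieties equals its monodromy group, and we look for a transposition in the latter. Throughout this section, $\delta=\binom{2n}n$ for complex data and $\delta=2^n$ for real data.

**The covering.** We first complexify (2.2). For complex data, let $c_{-n},\dots,c_n$ and the coefficients of $P$, $a$ and $\tilde a$ be independent complex variables. For real data, impose $c_{-k}=c_k$, $P(z)=P(1/z)$ and $\tilde a(z)=a(1/z)$.

Let $Y$ be the cone of tensors $a\otimes\tilde a$. It is smooth off the origin and has the same dimension as the space of numerators $P$. The left side of (2.2) defines a map $\mu_c$ from $Y$ to that space, which is the restriction of a linear map.

Over the Zariski open set of $c$ for which $\mu_c^{-1}(0)=\{0\}$, the map $(c,y)\mapsto(c,\mu_c(y))$ is finite. Let $U$ be the Zariski open set of pairs $(c,P)$ for which $c$ is of this kind and $P\ne0$ is a regular value of $\mu_c$. Over $U$, the solutions of (2.2) form an unramified covering.

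Let $c^0$ be white noise, that is, $c_0=1$ and all other $c_k=0$. At $c^0$ the equation reads $a\tilde a=P$. Suppose that $z^nP$ has $2n$ distinct nonzero roots. Then $(c^0,P)\in U$, and a solution is determined by the set $A$ of zeros of $a$.

- For complex data, $A$ is any $n$-element subset of the roots.
- For real data, $A$ contains one root from each of the $n$ reciprocal pairs.

The covering therefore has $\delta$ sheets.

Call two such sets *adjacent* if they differ by the exchange of one root. This defines a connected graph, which is the Johnson graph for complex data and the $n$-cube for real data. Loops in $P$ with $c=c^0$ realize all permutations of the roots, or all permutations preserving the pairing, respectively. In either case, they act transitively on the edges of the graph.

By a theorem of Verdier [17, Corollary 5.1], a morphism from a complex algebraic variety to an irreducible one is a locally trivial topological fibration over some nonempty Zariski open set. Let $W$ be such a set for the projection $(c,P)\mapsto P$ of $U$. For $P\in W$, let $\mathrm{Mon}_P$ be the monodromy group obtained by varying $c$ alone. Up to relabeling of the sheets, it is independent of $P\in W$. By the homotopy exact sequence, it is normal in the monodromy group over $U$.

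It now suffices to find, for one $P\in W$, a transposition of two adjacent sheets in $\mathrm{Mon}_P$. By normality, the group then contains the transpositions along all edges of a connected graph, and these generate $\mathfrak S_\delta$.

**A transposition.** Choose $P^0$ such that $z^nP^0$ has degree $2n$ and one double root $\zeta\ne0$, with $\zeta=1$ for real data. Let its other roots be general. Consider the solutions $y_A$ of $a\tilde a=P^0$ for which $a(\zeta)=\tilde a(\zeta)=0$. At each of them, two adjacent sheets meet. All other solutions are unramified.

A loop in $P$ would exchange all these pairs at once. We separate them by moving $c$ along the line of Section 2. By (2.3), with $\epsilon=\gamma^2$, we are led to the map
$$T(\epsilon,\ \alpha\otimes\tilde\alpha)=(\epsilon,\ \alpha\tilde\alpha-\epsilon\rho).$$
It has local degree two at $(0,y_A)$. In suitable local coordinates it is therefore a fold $(\xi,\eta)\mapsto(\xi^2,\eta)$. Its branch locus is a smooth hypersurface $B_A$, whose tangent space is the image of the differential of $T$. Since $\alpha(\zeta)=\tilde\alpha(\zeta)=0$, this tangent space is
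$$\dot P(\zeta)+\rho_A\,\dot\epsilon=0, \tag{6.1}$$
where $\rho_A$ is the value of $\rho$ at $y_A$.

The leading coefficient of $P^0$ is $p_n=\alpha_n\tilde\alpha_0$. Hence
$$\rho_A=p_n\frac{\alpha_0}{\alpha_n}=p_n\prod_{\xi\in A}(-\xi).$$
These numbers are nonzero, and they are pairwise distinct because the remaining roots of $P^0$ are general. By (6.1), each $B_A$ is locally a graph $\epsilon=\epsilon_A(P)$, and the functions $\epsilon_A$ have distinct nonzero differentials at $P^0$.

We can thus choose $P\in W$ near $P^0$ for which the numbers $\epsilon_A(P)$ are small, nonzero and distinct. Near $(0,P^0)$, the finite map $T$ is the disjoint union of these folds and of unramified sheets. Fix one $A$, and take a small loop in the $\gamma$-plane, based at $0$, that encircles $\sqrt{\epsilon_A(P)}$ and no other branch point. This loop exchanges the two sheets near $y_A$ and fixes all the others. Hence $\mathrm{Mon}_P=\mathfrak S_\delta$ for all $P\in W$.

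**The field generated by $Q$.** Finally, let $P\in W$ be positive. The covering over the space of data $c$ is irreducible, and its function field has degree $\delta$ over $\mathbb C(c)$. By Section 2, the solution of (2.1) lies on one of its sheets, with $Q=a\tilde a$. So this function field contains $\mathbb C(c,q)$. The two fields have the same degree and therefore coincide.

Since $\mathfrak S_\delta$ is not solvable for $\delta\ge5$, this proves Theorem 3.7.

## 7 Conclusions

For the power and trigonometric moment problems with complexity constraint, the algebraic nature of the solution is governed by the curve traced by $(z,\ z-1/G(z))$. Its bidegree and its behavior under conjugation give the exact degree of $Q$ over the moments. For $N\ge2$, the examples known from maximum entropy and from sum rules extend to a short and complete list of priors with a rational solution. By contrast, the generic rational covariance extension problem has no solution by radicals beyond the smallest orders.

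We have determined the Galois group only for generic numerators in covariance extension. Its determination for every algebraic prior remains open, as does the degree for systems of basis functions other than the classical ones.
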